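# Allocating Error Among Agents that Learn About Agents: A Conservation Law for Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which final errors the designer of a multi-agent system can obtain by choosing the agents' learning rates. The agents play a fixed game on a large sparse random network, with arbitrary local rules. For slow learning we prove that the mean square of the final errors does not depend on the rates. The attainable squared errors form the interior of an explicit polytope, and each of its points is produced by exactly one choice of relative rates. Equal rates give the largest mean error, widely separated rates approach the smallest, and we calculate both values. The CLRI equation predicts instead that the mean error does not depend on the rates. For random rules with total impact $1+\varepsilon$ it gives an error of order $\varepsilon$, while the true error has order $\varepsilon^{3/2}$ with equal rates and can be brought down to order $\varepsilon^2$.

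*Multi-Agent Systems, Learning in Games, Random Networks.*

## 1 Introduction

An agent that corrects its behavior can make the behavior of other agents incorrect. Vidal and Durfee [1] call this the moving target function problem. Their CLRI framework predicts an agent's error from its change, learning and retention rates, and from the impacts among the agents. When the impacts are large, the predicted error never reaches zero.

A designer often cannot alter the impacts, but can set the learning rates. The market experiment in [1] shows that one seller's rate affects the other seller's error. What, then, can be achieved with the rates alone? Does a faster learner remove error from the system, or pass it on to others? Which combinations of final errors are possible, and which is best?

We answer these questions for large random networks, working with the learning process itself and not with an approximate equation for it. The game enters through one function $F$, which gives the probability that an agent's target changes when a fraction $y$ of the agents change their actions. Let $d$ be its positive fixed point. Suppose that a fraction $p_k$ of the agents learn at rate $l_k$ and end up with error $e_k$. For slow learning we show that, whatever the rates,

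$$\sum_k p_ke_k^2=2\int_0^d\bigl(F(y)-y\bigr)\,dy .$$

The rates only redistribute squared error, and we find exactly which distributions are possible. The mean error does depend on the distribution. Its infimum is

$$\int_0^d\log\frac{F(y)}{y}\,dy ,$$

and this holds whether or not learning is required to be slow.

Section 2 sets up the model and Section 3 proves that the final errors exist. Section 4 derives the conservation law, Section 5 the attainable errors, and Section 6 the best and worst rates. Section 7 works out two examples and Section 8 extends the results to agents that forget. Sections 9 to 11 cover related work, limitations and conclusions. Two derivations are placed in appendices.

## 2 A Model of Learning on a Network

### 2.1 The Agents and their Targets

There are $n$ agents with a common finite action set $A$, where $|A|\ge2$. We write $\kappa=1-1/|A|$ for the probability that a random action differs from a given one. We follow a single world state and omit it from the notation. At time $t$, agent $i$ has a **decision** $\delta_i^t\in A$ and a **target** $\Delta_i^t\in A$, and it is wrong if they differ.

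Each agent makes the following independent draws, once and for all.

1. A **class** $k\in\{1,\dots,m\}$, with probability $p_k>0$.
2. A uniformly random initial decision.
3. A **rule** $\Phi_i:A^{K}\to A$ from a fixed distribution. The number of inputs $K$ may be random, with mean $\mu<\infty$.
4. For each input, a **source** chosen uniformly among the other agents, and a uniformly random permutation of $A$.

With sources $j_1,\dots,j_K$ and permutations $\pi_1,\dots,\pi_K$, the target is

$$\Delta_i^t=\Phi_i\bigl(\pi_1\delta_{j_1}^t,\dots,\pi_K\delta_{j_K}^t\bigr).\tag{1}$$

The distribution of rules is arbitrary, so a rule can be the best response to any local payoff function. The permutations say that the name of an action carries no meaning from one agent to another. With two actions, they put a random sign on each link.

### 2.2 The Learning Loop

In the **discrete loop**, an agent of class $k$ revises at step $t$ with probability $l_k\in(0,1]$, independently of everything else. A revision sets $\delta_i^{t+1}=\Delta_i^t$, and otherwise the decision is kept. This is the CLRI learner with change and learning rates $l_k$ and retention rate 1.

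In the **continuous loop**, the agent adopts its target at the times of an independent Poisson process of rate $l_k>0$. Section 5 shows that its final errors are the limits of the discrete ones as learning becomes slow. To treat both loops together, we set $\theta_k=1-l_k$ in the discrete loop and $\theta_k=1$ in the continuous loop.

### 2.3 Volatility and Impact

Draw a rule and a uniformly random input. Change each coordinate independently, with probability $y$, to a uniformly chosen different action. The **volatility function** $F(y)$ is the probability that the output changes.

Its slope $\lambda=F'(0)\le\mu$ is the expected sum, over the inputs, of the probability that changing that input changes the target. We call $\lambda$ the **total impact**. In the notation of [1], it is the average of $\sum_jI_{ji}$.

We need one standard fact [2, Chapter 8]. If $z'$ is obtained from a uniform $z\in A^K$ by redrawing each coordinate with probability $s$, then every real function $f$ satisfies $E[f(z)f(z')]=\sum_{j\ge0}a_j(1-s)^j$, with $a_j\ge0$ and $a_0=(Ef)^2$. Apply this with $s=y/\kappa$ to the indicator of each output, and average over the rule. For $0\le y\le\kappa$ we get

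$$F(y)=\sum_{j\ge1}W_j\Bigl(1-(1-y/\kappa)^j\Bigr),\qquad W_j\ge0,\quad\sum_jW_j\le\kappa .\tag{2}$$

We assume throughout that $\lambda>1$. Then $W_j>0$ for some $j\ge2$. Hence $F$ maps $[0,\kappa]$ into itself, is strictly increasing and strictly concave, has finite slope at 0, and has a positive fixed point $d$. Our analysis uses only these properties, and allows $F(0)>0$ for the sake of Section 8.

For $0\le x\le1$, let $\gamma(x)$ be the largest solution of $\gamma=F(x\gamma)$ in $[0,\kappa]$. Since $F(y)/y$ is strictly decreasing, there is at most one positive solution. It exists exactly when $F(0)>0$ or $x\lambda>1$. The function $\gamma$ is continuous and nondecreasing, because $y=x\gamma(x)$ is the inverse of $x=y/F(y)$ wherever it is positive. Also $\gamma(1)=d$.

Finally, we define the **budget** of a fraction $x$ of the agents as

$$b(x)=\int_0^x\gamma(s)^2\,ds=\max_{0\le y\le\kappa}\Bigl(2\int_0^yF-\frac{y^2}{x}\Bigr).\tag{3}$$

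To see that the two expressions agree, note that the maximum is attained only at $y=x\gamma(x)$. Its derivative in $x$ is therefore $y^2/x^2=\gamma(x)^2$, and it tends to 0 with $x$.

### 2.4 The CLRI Prediction

For our learners, the simplified difference equation of [1] reads

$$e^{t+1}=(1-l)e^t+v\bigl(1-(1-l)e^t/\kappa\bigr),$$

where $v$ is the volatility. Apply it class by class, to first order in the rates. Then $v=\lambda\sum_kp_kl_ke_k$, and a rest point satisfies $l_ke_k=v(1-e_k/\kappa)$. Multiplying by $p_k$ and summing shows that every nonzero rest point has

$$\sum_kp_ke_k=\kappa(1-1/\lambda).\tag{4}$$

So CLRI predicts that slow learners cannot affect their mean error through their rates. The prediction assumes that whether a target moves is independent of whether the agent is currently wrong. In a fixed game both events depend on the recent history of the same sources, so we must keep track of that history.

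## 3 Calculating the Final Errors

### 3.1 Comparing Two Instants

Consider the random tree in which every input of every agent is supplied by a new, independent agent. Appendix A shows that a large network behaves like this tree. On the tree, an agent's target is independent of its own class, revision times and initial decision.

Take two times $s$ and $s+u$, with $s\ge0$ and $u>0$. Suppose that a source's decisions at these times differ with probability $y$. The sources are independent, and after permutation each supplies either a uniform pair of equal actions or a uniform pair of unequal ones. The two targets therefore differ with probability exactly $F(y)$.

We now go from targets to decisions. Let $S_k$ and $S_k'$ be independent, each distributed as the time back to the last revision of a class $k$ agent whose clock is extended into the past. They are exponential in the continuous loop and geometric on $\{1,2,\dots\}$ in the discrete loop, with mean $1/l_k$.

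If $S_k'>u$, there is no revision between the two times and the decisions agree. Otherwise they are the targets from times $s-S_k$ and $s+u-S_k'$. If $s-S_k<0$, the first is instead the initial decision, and the two differ with probability $\kappa$. This leads to the operators

$$P_kg(u)=E\bigl[g(u+S_k-S_k')\,\mathbf 1\{S_k'\le u\}\bigr],\qquad Tg=F\Bigl(\sum_kp_kP_kg\Bigr).\tag{5}$$

Both are monotone on functions with values in $[0,\kappa]$. The iterates $T^h\kappa$ of the constant function therefore decrease to a function $G$, and $TG=G$ by dominated convergence.

To see that $G$ describes the long run, modify the tree by giving each agent at depth $h$ a fresh random target whenever it is consulted. Let $G_h(s,u)$ be the probability that the root's targets at $s$ and $s+u$ differ, and put $G_h(s,u)=\kappa$ for $s<0$. Then $G_0=\kappa$ and, for $s\ge0$,

$$G_{h+1}(s,u)=F\Bigl(\sum_kp_kE\bigl[G_h(s-S_k,\,u+S_k-S_k')\,\mathbf 1\{S_k'\le u\}\bigr]\Bigr).\tag{6}$$

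Induction on $h$ gives $G(u)\le G_{h+1}(s,u)\le G_h(s,u)\le\kappa$. With dominated convergence, it also gives $G_h(s,u)\to T^h\kappa(u)$ as $s\to\infty$.

Up to any fixed time the root depends on finitely many agents (Appendix A). The probability in the unmodified tree is therefore $\lim_hG_h(s,u)$. It lies between $G(u)$ and every $G_h(s,u)$, so it tends to $G(u)$ as $s\to\infty$.

An agent that has revised is wrong exactly when its present target differs from the target at its last revision. Together with Appendix A, this proves our first result.

**Result 1 (final errors).** *In either loop, let $n\to\infty$ and $t\to\infty$ with $t\le(\log n)/(4\mu\max_kl_k)$. The fraction of class $k$ that is wrong at time $t$ converges in probability to*

$$e_k=E\,G(S_k).\tag{7}$$

We call $e_k$ the **final error** of class $k$. For $\lambda<1$ the same argument gives $e_k=0$, since $T^h\kappa\le\lambda^h\kappa$.

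### 3.2 The Shape of the Solution

Let $\mathcal C$ be the set of concave functions from the times $u\ge0$ into $[0,\kappa]$ that vanish at 0. We allow a jump at 0, and we give $\kappa$ and $Tg$ the value 0 there. Members of $\mathcal C$ are nondecreasing, and continuous for $u>0$.

Let $g\in\mathcal C$, $D=P_kg$ and $H(u)=Eg(u+S_k)$. In the continuous loop, differentiating the defining integrals gives $D'=l_k(H-D)$ and $H'=l_k(H-g)$. In the discrete loop we have

$$D(u+1)=l_kH(u)+\theta_kD(u),\qquad H(u-1)=l_kg(u)+\theta_kH(u).$$

Eliminating $H$ gives, in both cases and for $u>0$,

$$\theta_kD''=l_k^2(D-g),\qquad D(0)=0,\qquad D'(0)=l_k\,Eg(S_k).\tag{8}$$

In the discrete loop, $D'(u)$ means $D(u+1)-D(u)$, and $D''(u)$ means $D(u+1)-2D(u)+D(u-1)$.

The operator $P_k$ fixes the function $u\mapsto u$. Indeed $u+S_k-S_k'$ has mean $u$, and by lack of memory it has mean 0 on the event $S_k'>u$. Also $P_k1\le1$. At each $u>0$, the function $g$ touches a line above it with nonnegative slope and intercept. Applying $P_k$ to that line shows that $P_kg\le g$.

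Equation (8) now shows that $P_kg$ is concave (if $\theta_k=0$, it equals $g$). Hence $P_k$ and $T$ preserve $\mathcal C$, and $G\in\mathcal C$.

### 3.3 Freezing Some Classes

For a nonempty set $J$ of classes, write $p_J=\sum_{k\in J}p_k$. Let $T_J$ be the operator in Eq. (5) with the sum restricted to $J$. It describes a system in which the other classes never revise. Define

$$G^J=\lim_hT_J^h\kappa,\qquad e_k^J=EG^J(S_k).$$

As before, $G^J\in\mathcal C$ and $T_JG^J=G^J$. We claim that

$$G^J(\infty)=P_kG^J(\infty)=\gamma(p_J).\tag{9}$$

Dominated convergence gives the first equality, and shows that the common value solves $\gamma=F(p_J\gamma)$. It remains to exclude the value 0 when $\gamma(p_J)>0$. This is immediate if $F(0)>0$, so suppose that $p_J\lambda>1$.

Let $g(u)=\min(u,L)$ for an integer $L$, and let $\sigma=\Pr[S_k>1]$. For $u\le L$,

$$u-P_kg(u)\le\Pr[S_k'\le u]\;E(S_k-L+u)^+=\frac{\sigma^{L-u}-\sigma^L}{l_k}\le\frac{u}{l_kL},$$

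where the last step uses convexity in $u$. Since $P_kg$ is nondecreasing, $P_kg\ge(1-1/(l_kL))\,g$ everywhere. Choose $L$ so that $p_J\lambda(1-1/(l_kL))>1$ for all $k$. Then $T_J(\eta g)\ge\eta g$ for small $\eta>0$. Hence $G^J\ge\eta g$, which proves Eq. (9).

In particular $G(\infty)=d$, so $G(u)>0$ for all $u>0$. Monotonicity gives $G^J\le G$. If $J$ omits a class $j$, the inequality is strict for $u>0$, because $P_jG>0$ and $F$ is strictly increasing. In that case $e_k^J<e_k$.

## 4 The Conservation Law

We cannot solve for $G$ in general, but we can find the combined squared error without doing so. Let $l_{\rm in}$ be the smallest rate in $J$ and $l_{\rm out}$ the largest rate outside it, with $l_{\rm out}=0$ if $J$ contains every class.

**Result 2 (budgets).** *In either loop, every nonempty set $J$ of classes satisfies*

$$\sum_{k\in J}p_ke_k^2\ \ge\ b(p_J),\tag{10}$$

$$\sum_{k\in J}p_k\theta_ke_k^2\ \le\ b(p_J)+(4\lambda+2)\sqrt{l_{\rm out}/l_{\rm in}}.\tag{11}$$

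*Inequality (10) is strict if $J$ omits a class.*

We give the proof for the continuous loop here, and for the discrete loop in Appendix B. Let $D_k=P_kG$. Multiply Eq. (8) by $2D_k'/l_k^2$ and integrate up to a time $U$. Since $D_k'(0)=l_ke_k$, the rate cancels from the term at 0:

$$e_k^2+D_k(U)^2-\frac{D_k'(U)^2}{l_k^2}=2\int_0^UG\,D_k'\,du.\tag{12}$$

By concavity, $0\le D_k'(U)\le1/U$. The same identity holds for the frozen system, with $G^J$, $P_kG^J$ and $e_k^J$.

For the lower bound, use the frozen system. Put $x=p_J$ and $Y=\sum_{k\in J}p_kP_kG^J$, so that $G^J=F(Y)$. When we multiply Eq. (12) by $p_k$ and sum over $J$, the right side becomes $2\int F(Y)Y'\,du$. Letting $U\to\infty$ and using Eqs. (9) and (3),

$$\sum_{k\in J}p_k(e_k^J)^2=2\int_0^{x\gamma(x)}F-x\gamma(x)^2=b(x).$$

The comparison at the end of Section 3.3 now gives Eq. (10) and its strictness.

For the upper bound, use the full system and put $Y=\sum_{k\in J}p_kD_k$. A class $j\notin J$ has $D_j(u)\le\Pr[S_j'\le u]\le l_{\rm out}u$. So $G\le F(Y)+\lambda l_{\rm out}U$ up to time $U$. The Cauchy–Schwarz inequality gives $\sum_{k\in J}p_kD_k(U)^2\ge Y(U)^2/x$. Summing Eq. (12), we find

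$$\sum_{k\in J}p_ke_k^2\le\Bigl(2\int_0^{Y(U)}F-\frac{Y(U)^2}{x}\Bigr)+2\lambda l_{\rm out}U+\frac1{(l_{\rm in}U)^2}.$$

The bracket is at most $b(x)$ by Eq. (3). If $l_{\rm out}=0$, let $U\to\infty$. If $0<l_{\rm out}\le l_{\rm in}$, take $U=(l_{\rm in}l_{\rm out})^{-1/2}$. If $l_{\rm out}>l_{\rm in}$, Eq. (11) is trivial. This completes the proof.

When $J$ contains every class, the two bounds meet. We obtain the **conservation law** of the continuous loop,

$$\sum_kp_ke_k^2=b(1)=2\int_0^d\bigl(F(y)-y\bigr)\,dy,\tag{13}$$

and its counterpart for the discrete loop,

$$\sum_kp_k(1-l_k)e_k^2\ \le\ b(1)\ \le\ \sum_kp_ke_k^2.\tag{14}$$

## 5 The Attainable Errors

Result 2 places the vector $(e_1^2,\dots,e_m^2)$ of the continuous loop in the set

$$Q=\Bigl\{z\in\mathbb R^m:\ \sum_kp_kz_k=b(1),\ \ \sum_{k\in J}p_kz_k>b(p_J)\text{ for all proper nonempty }J\Bigr\}.\tag{15}$$

There are no other constraints.

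**Result 3 (attainable errors).** *In the continuous loop, the map from learning rates, taken up to a common factor, to squared final errors is a homeomorphism onto $Q$. Raising the rates of some classes strictly raises the error of every class whose rate is unchanged.*

We first show that $P_kg$ increases with the rate when $g\in\mathcal C$. Let $D$ and $\hat D$ be its values for rates $l<\hat l$, and let $V=\hat D-D$. By Eq. (8) and $D\le g$,

$$V''=\hat l^{\,2}V+(\hat l^{\,2}-l^2)(D-g)\le\hat l^{\,2}V .$$

On a maximal interval where $V<0$, the function $V$ would be concave and start from 0. It would then tend to $-\infty$, but it is bounded. So $V\ge0$. Moreover, $V\equiv0$ would force $D=g$ and $D''=0$, and hence $g=0$.

Now compare rate vectors $\hat l\ge l$ with $\hat l\ne l$. Induction gives $\hat T^h\kappa\ge T^h\kappa$, so $\hat G\ge G$. If $\hat G=G$, then $\sum_kp_k(\hat P_kG-P_kG)=0$, which we have just excluded. So $\hat G>G$ on some interval. By Eq. (7), $\hat e_k>e_k$ whenever $\hat l_k=l_k$. This is the second claim.

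Multiplying all rates by $a$ replaces $G(u)$ with $G(au)$ and leaves the errors unchanged. Two rate vectors that are not proportional can be rescaled so that one dominates the other, with equality in some class. That class has different errors under the two. The map is therefore one-to-one.

The map is also continuous. If $l\le\hat l\le al$, then $G(u)\le\hat G(u)\le G(au)\le aG(u)$ by concavity. Equation (7) then gives $e_k/a\le\hat e_k\le ae_k$.

It remains to show that the image is all of $Q$. The relative rates form a copy of $\mathbb R^{m-1}$, and $Q$ is an open convex subset of a hyperplane of the same dimension. By Brouwer's invariance of domain, a continuous one-to-one map between such spaces is open.

The image is also closed in $Q$. Suppose the images of a sequence of rate vectors converge to $z\in Q$. If the ratios of the rates stay bounded, a subsequence of the relative rates converges, and $z$ is in the image. Otherwise there is a subsequence and a proper set $J$ for which $l_{\rm out}/l_{\rm in}\to0$. Equation (11) then gives $\sum_{k\in J}p_kz_k\le b(p_J)$, contradicting $z\in Q$. Since $Q$ is connected, the proof is complete.

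Result 3 also describes the discrete loop. Give that loop the rates $\eta l_k$ and let $\eta\to0$. Its waiting times, multiplied by $\eta$, can be coupled to converge almost surely to the exponential ones. By induction on $h$ and dominated convergence, the discrete $T^h\kappa(u_\eta)$ tends to the continuous $T^h\kappa(u)$ whenever $\eta u_\eta\to u>0$.

The upper limit of each discrete error is thus at most $E\,T^h\kappa(S_k)$ for every $h$, and so at most the continuous error. By Eqs. (13) and (14), the discrete sum of squares is never smaller than the continuous one. Each error must therefore converge. Every point of $Q$ can be approached in the discrete loop, and by Eq. (14) none can be improved for one class without harming another.

## 6 The Best and Worst Learning Rates

We now consider the **mean error** $\bar e=\sum_kp_ke_k$, which is the fraction of all agents that are wrong.

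**Result 4 (mean error).** *In the continuous loop $\bar e\le\sqrt{b(1)}$, with equality exactly when all rates are equal. In either loop, the infimum of $\bar e$ over all choices of classes and rates is*

$$e_*=\int_0^1\gamma(x)\,dx=\int_0^d\log\frac{F(y)}{y}\,dy.\tag{16}$$

The upper bound follows from Eq. (13) and the Cauchy–Schwarz inequality. Equality requires equal errors. Equal rates produce them and, by Result 3, no other rates do.

For the lower bound, number the classes so that $0<e_1\le\dots\le e_m$. Let $x_k=p_1+\dots+p_k$ and $Z_k=\sum_{j\le k}p_je_j^2-b(x_k)$. Then $Z_0=0$, and $Z_k\ge0$ by Eq. (10). Using $\gamma\le(\gamma^2+e_k^2)/(2e_k)$ on $[x_{k-1},x_k]$ and summing by parts,

$$\int_0^1\gamma\ \le\ \bar e-\sum_k\frac{Z_k-Z_{k-1}}{2e_k}\ =\ \bar e-\frac{Z_m}{2e_m}-\sum_{k<m}\frac{Z_k}2\Bigl(\frac1{e_k}-\frac1{e_{k+1}}\Bigr)\ \le\ \bar e .$$

To approach this bound, give class $k$ the rate $\eta^k$ and let $\eta\to0$. Result 2, applied to each set $\{1,\dots,k\}$, gives in either loop

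$$p_ke_k^2\ \longrightarrow\ b(x_k)-b(x_{k-1})\ \le\ p_k\,\gamma(x_k)^2 .\tag{17}$$

With $m$ classes of equal size, the limiting mean error is at most $\frac1m\sum_k\gamma(k/m)\le\int_0^1\gamma+d/m$. We then let $m$ grow.

Finally, the substitution $x=y/F(y)$ turns $\int_0^1\gamma$ into $\int_0^d(1-yF'(y)/F(y))\,dy$. Integration by parts gives the second form in Eq. (16), and completes the proof.

Since $\gamma$ vanishes up to $1/\lambda$ and is less than $\kappa$ for $x<1$, the value $e_*$ is always below the CLRI prediction in Eq. (4). Approaching it requires no knowledge of the network, because each agent simply draws its rate at random.

Self-interested classes will not choose these rates. Suppose that there are at least two classes in the continuous loop, and that each may pick any rate up to a common limit. By Result 3 and Eq. (13), a class always lowers its own error by learning faster. Every class therefore picks the limit, which gives the largest possible mean error.

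## 7 Two Examples

### 7.1 A Majority Game with Two Classes

Let there be two actions, and let each agent's target be the majority of its three signed inputs. Then

$$F(y)=\tfrac32y-\tfrac32y^2+y^3,\qquad\lambda=\tfrac32,\qquad d=\tfrac12,\qquad b(1)=\tfrac1{32}.$$

Split the agents into two equal classes. Since $b(1/2)=0$, the attainable errors in the continuous loop are exactly the open quarter circle

$$e_1^2+e_2^2=\tfrac1{16},\qquad e_1,e_2>0 .$$

Equation (4) predicts the straight line $e_1+e_2=1/3$. Equal rates give each class an error of $0.177$. As the first class becomes much faster, the errors approach $(0,1/4)$ and the mean falls to $0.125$. With more classes it can approach $e_*\approx0.091$.

### 7.2 Random Rules

Let $K$ be Poisson with mean $\lambda/\kappa$, and fill each rule's table with independent uniform actions. Then $F(y)=\kappa(1-e^{-\lambda y/\kappa})$. Let $\zeta$ be the positive root of $\zeta=1-e^{-\lambda\zeta}$, and let $\mathrm{Li}_2(\zeta)=\sum_{j\ge1}\zeta^j/j^2$. The table gives $\bar e/\kappa$. Its first row follows from the fact that $P_k$ is the identity when $l_k=1$, so that $G=d$.

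| Learning rates | $\bar e/\kappa$ | $\lambda=1+\varepsilon$, $\varepsilon\to0$ | $\lambda=1.1$ | $\lambda=2$ |
|---|---|---|---|---|
| All equal to 1, discrete loop | $\zeta$ | $2\varepsilon$ | 0.176 | 0.797 |
| Equal and slow | $\sqrt{\zeta(2-2/\lambda-\zeta)}$ | $\frac2{\sqrt3}\varepsilon^{3/2}$ | 0.032 | 0.402 |
| Infimum over all rates | $\zeta-\mathrm{Li}_2(\zeta)/\lambda$ | $\varepsilon^2$ | 0.008 | 0.263 |
| CLRI prediction, any slow rates | $1-1/\lambda$ | $\varepsilon$ | 0.091 | 0.500 |

The CLRI equation locates the transition correctly, but misses the order of the error above it. By Eq. (14), the order $\varepsilon^{3/2}$ holds in the discrete loop for every fixed common rate below 1. The factor lost by using equal rates grows like $\varepsilon^{-1/2}$, so it is unbounded.

## 8 Agents that Forget

Suppose that a revision adopts the target with probability $\phi>0$, and otherwise adopts a uniformly random action. We take $\phi$ to be the same for all classes. If revisions have probability $a$ in the discrete loop, the CLRI parameters are

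$$c=a\bigl(\phi+(1-\phi)\kappa\bigr),\qquad l=a\bigl(\phi+(1-\phi)/|A|\bigr),\qquad r=1-a(1-\phi)\kappa .$$

With two actions, this includes every learner with $1-r<l\le r$.

If two targets differ with probability $g$, the actions adopted from them differ with probability $\kappa(1-\phi^2)+\phi^2g$. Equation (6) therefore holds for the adopted actions, with $F$ replaced by

$$\tilde F=\kappa(1-\phi^2)+\phi^2F .$$

This function has the properties listed in Section 2.3. Its solution is $\tilde G=\kappa(1-\phi^2)+\phi^2G$, where $G$ still describes the targets. The final error is now $e_k=\kappa(1-\phi)+\phi\,EG(S_k)$, so

$$E\tilde G(S_k)=\kappa(1-\phi)+\phi\,e_k .$$

Results 2 to 4 thus hold with $\tilde F$ in place of $F$, the revision rates in place of the $l_k$, and $\kappa(1-\phi)+\phi e_k$ in place of $e_k$. Equal rates are still the worst choice for slow learners.

## 9 Related Work

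With two actions and all rates equal to 1, our system is a random Boolean network. The fixed point $d$ and the threshold $\lambda=1$ go back to Derrida and Pomeau [3]. Mozeika and Saad [4] derive two-time correlations for such synchronous networks.

The closest calculations come from the physics of asymmetric networks with asynchronous updates. Kree and Zippelius [5], Crisanti and Sompolinsky [6], and van Vreeswijk and Sompolinsky [7] obtain closed equations for the autocorrelation. Keup et al. [8] write that equation as the motion of a particle in a potential, and use its energy to find the initial slope. For a single rate, Eq. (8) and the integration in Eq. (12) are this method, and the equal-rate error $\sqrt{b(1)}$ is its counterpart for our networks. We add a proof of convergence and, mainly, the results for unequal rates. We know of no earlier form of their conservation law, the bounds for sets of classes, the attainable region, or the optimum $e_*$.

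Ravazzi et al. [9] justify the tree approximation for asynchronous dynamics on random directed networks over logarithmic times, and Appendix A is an argument of the same kind. They track the frequency of each action at one instant. That does not determine the error, which compares two instants.

Leslie and Collins [10] show that learning on different time scales can produce convergence in games where equal rates fail. Bowling and Veloso [11] vary an agent's rate with its performance for a similar purpose. Our results concern systems in which error persists for all constant rates, and measure exactly what unequal rates can gain.

The form of Result 3 is borrowed from queueing theory. There, scheduling conserves a weighted sum of waiting times [12], and the attainable waiting times form a polytope whose corners are priority rules [13, 14]. Since $b$ is convex, the closure of $Q$ is a polytope of the same type, a polymatroid base polytope in the coordinates $p_kz_k$. Squared error plays the part of waiting time, and the separated rates of Eq. (17) play the part of priorities.

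## 10 Limitations and Future Work

Our results have three restrictions.

1. The final error is a large-population quantity, proved for times up to a multiple of $\log n$. A finite system may much later find an equilibrium and stop. We do not determine how long the errors $e_k$ persist.
2. The network has random one-way links, with permuted actions and few short cycles. Tightly coupled pairs, such as those in the matching game of [1], are outside the model.
3. The rates are constant, and independent of an agent's rule and position. The bound $e_*$ is not claimed for rates that use this information or change with experience. With more than two actions, Section 8 covers only a two-parameter family of the triples $(c,l,r)$.

It would be interesting to know what replaces the conservation law when different classes draw their rules from different distributions. The sum of the right sides of Eq. (12) is then no longer, in general, the integral of a single function.

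## 11 Summary

We have determined what learning rates can do about the moving target function problem on large random networks. For slow learners, the game fixes the total squared error, and every group of agents must bear at least its budget $b$. Any division that leaves each proper group above its budget is produced by exactly one choice of relative rates. A designer who wants few agents to be wrong should concentrate the error on a slow minority, by spreading the rates over many scales. The mean error then approaches $\int_0^d\log(F(y)/y)\,dy$, and no assignment of rates to classes does better.

## Appendix A: Reduction to a Tree

We trace backwards the information that determines one agent's decisions and targets up to time $t$. We need its own draws and revision times, and its sources' decisions up to time $t$. For any other agent that we reach, we need its own draws and revision times, and its sources' decisions only up to its last relevant revision, if there is one.

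Let $\ell=\max_kl_k$. On the tree, a given agent at depth $h+1$ is reached only if the $h$ agents between it and the root revise in the right order before time $t$. In either loop this has probability at most $(\ell t)^h/h!$. The number $M$ of agents reached thus satisfies

$$EM\le1+\sum_{h\ge0}\mu^{h+1}\frac{(\ell t)^h}{h!}=1+\mu e^{\mu\ell t}.$$

In particular, $M$ is almost surely finite.

Now run this exploration from two distinct agents of the finite network, drawing each source when it is first needed. It agrees with the exploration of two independent trees until a source is drawn that has already been reached. Separate the cases in which the two trees contain more or fewer than $n^{1/3}$ reached agents. The probability of a disagreement is then at most

$$\frac{2EM}{n^{1/3}}+\frac{n^{2/3}}{n-1}.$$

This is $O(n^{-1/12})$ for $t\le(\log n)/(4\mu\ell)$. So the fraction of agents that belong to class $k$ and are wrong has its tree value as mean, up to $o(1)$, and has variance $o(1)$. Chebyshev's inequality, with the law of large numbers for the class sizes, gives the convergence used in Result 1.

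## Appendix B: Derivation for the Discrete Loop

Multiply Eq. (8) by $(D_k(u+1)-D_k(u-1))/l_k^2$ and sum over $1\le u\le U$. The sums telescope, giving the analogue of Eq. (12):

$$\theta_ke_k^2+D_k(U)D_k(U+1)-\frac{\theta_kD_k'(U)^2}{l_k^2}=\sum_{u=1}^UG(u)\bigl(D_k(u+1)-D_k(u-1)\bigr).\tag{18}$$

For Eq. (10), use the frozen system, with $x$ and $Y$ as in Section 4. Since $F$ is concave and increasing and $Y$ is concave,

$$\int_{Y(u-1)}^{Y(u+1)}F\ \le\ \bigl(Y(u+1)-Y(u-1)\bigr)\,F\Bigl(\frac{Y(u-1)+Y(u+1)}2\Bigr)\ \le\ \bigl(Y(u+1)-Y(u-1)\bigr)F(Y(u)).$$

Sum Eq. (18) over $J$ with weights $p_k$, and let $U\to\infty$. The intervals of integration cover $[0,Y(1)]$ once and the rest of $[0,x\gamma(x)]$ twice. Hence

$$\sum_{k\in J}p_k(1-l_k)(e_k^J)^2\ \ge\ b(x)-\int_0^{Y(1)}F .$$

We have $Y(1)=\sum_{k\in J}p_kl_ke_k^J$, and $F(Y(1))=G^J(1)\le e_k^J$ for every $k$. The last integral is therefore at most $\sum_{k\in J}p_kl_k(e_k^J)^2$. Thus $\sum_{k\in J}p_k(e_k^J)^2\ge b(x)$, and Section 3.3 gives Eq. (10) and its strictness.

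For Eq. (11), use the full system. The trapezoid rule underestimates the integral of a concave function, and $Y'(U)\le1/U$. So

$$\sum_{u=1}^UF(Y(u))\bigl(Y(u+1)-Y(u-1)\bigr)\le2\int_0^{Y(U)}F+\frac1U .$$

Since $D_k(U)D_k(U+1)\ge D_k(U)^2$, the remaining steps of Section 4 apply and give

$$\sum_{k\in J}p_k\theta_ke_k^2\le b(x)+2\lambda l_{\rm out}U+\frac1U+\frac1{(l_{\rm in}U)^2}.$$

If $0<l_{\rm out}\le l_{\rm in}$, take $U=\lceil(l_{\rm in}l_{\rm out})^{-1/2}\rceil$. All rates are at most 1, so the last three terms are at most $4\lambda$, $1$ and $1$ times $\sqrt{l_{\rm out}/l_{\rm in}}$. The other two cases are as in Section 4.

## References

[1] J. M. Vidal and E. H. Durfee. Predicting the expected behavior of agents that learn about agents: the CLRI framework. *Autonomous Agents and Multi-Agent Systems* 6, 2003.

[2] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

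[3] B. Derrida and Y. Pomeau. Random networks of automata: a simple annealed approximation. *Europhysics Letters* 1, 1986.

[4] A. Mozeika and D. Saad. Phase transitions and memory effects in the dynamics of Boolean networks. arXiv:1106.4948.

[5] R. Kree and A. Zippelius. Continuous-time dynamics of asymmetrically diluted neural networks. *Physical Review A* 36, 1987.

[6] A. Crisanti and H. Sompolinsky. Dynamics of spin systems with randomly asymmetric bonds: Ising spins and Glauber dynamics. *Physical Review A* 37, 1988.

[7] C. van Vreeswijk and H. Sompolinsky. Chaotic balanced state in a model of cortical circuits. *Neural Computation* 10, 1998.

[8] C. Keup, T. Kühn, D. Dahmen and M. Helias. Transient chaotic dimensionality expansion by recurrent networks. *Physical Review X* 11, 2021. arXiv:2002.11006.

[9] C. Ravazzi, G. Como, M. Garetto, E. Leonardi and A. Tarable. Asynchronous semi-anonymous dynamics over large-scale networks. arXiv:2102.03840.

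[10] D. S. Leslie and E. J. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. *Annals of Applied Probability* 13, 2003.

[11] M. Bowling and M. Veloso. Multiagent learning using a variable learning rate. *Artificial Intelligence* 136, 2002.

[12] L. Kleinrock. A conservation law for a wide class of queueing disciplines. *Naval Research Logistics Quarterly* 12, 1965.

[13] E. G. Coffman and I. Mitrani. A characterization of waiting time performance realizable by single-server queues. *Operations Research* 28, 1980.

[14] J. G. Shanthikumar and D. D. Yao. Multiclass queueing systems: polymatroidal structure and optimal scheduling control. *Operations Research* 40, 1992.
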